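\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{Z}_{\ge0}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}

\title{Stable identification of planar Gaussian signals of unknown widths takes asymptotically eight sensors per source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many point sensors are needed to identify, from one snapshot, every planar field that is a sum of $k$ Gaussians with unknown positive amplitudes, centers and widths. Centers and widths range over a compact box, and no separation is assumed. Such a field has $4k$ parameters, and we prove that the threshold is asymptotically twice as large. If $N\le 8k-40\sqrt k-40$, then almost every network of $N$ sensors returns the same readings for two different fields, and no network at all is stable, in the sense of determining every field up to an error proportional to the measurement error. If $N\ge 8k$, almost every network is stable. Moreover, a disc-shaped hexagonal network needs at least $8k-O(\sqrt k)$ nodes even without noise. The noiseless problem is left open for networks that have a fixed fraction of their sensors on an algebraic curve of bounded degree. Finally, we obtain the same doubling for isotropic Gaussians in every dimension $d\ge2$, and for planar Gaussians with unknown anisotropy.
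\end{abstract}

\section{Introduction}
We study a counting question in parametric estimation: a static field is the superposition of $k$ Gaussians, and we ask how many point sensors it takes to identify it. Frasca, Mason and Piccoli \cite{FMP} treated one planar Gaussian, as a model of a fire or of a pollutant leak. They showed that a node of a hexagonal network and its three neighbors determine the four parameters, and they analyzed the effect of noise. They then asked which networks are suitable for the task, and pointed to richer parametric models. When several events have started at different times, each of them has its own width. One might hope that four sensors per source remain enough. We show that a reconstruction which is robust to noise for all fields requires asymptotically eight, wherever the sensors are placed.

Much of the literature on multiple sources assumes that they share a known profile. For instance, a grid of $(2k+1)^2$ samples determines $k$ positive sources of known width by convex programming \cite{EBT}, and the time traces at $dk+1$ points of $\R^d$ in general position determine $k$ positive radial heat sources \cite{JZ}.

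Three lines of work bear more directly on our question. The first is the theorem of Sontag \cite{Sontag}, by which $2s+1$ generic experiments suffice for an analytic model with $s$ parameters; see \cite{APSS} for a recent version aimed at inverse problems. Here it gives $8k+1$ sensors. This count can be wasteful: on the line, $k$ Gaussians have $3k$ parameters, and yet $4k-1$ sensors suffice by a bound on zeros from \cite{KMV}. The second is the theory of regular maps \cite{CH,BLZ}, which derives lower bounds for signed sources from the topology of configuration spaces. For a three-dimensional space of centers and widths, these bounds do not exceed $6k$. The third concerns interpolation. A model whose Jacobian is onto at some point reaches an open set of data, and so the difference of two copies of it reaches all data \cite{BT,MT}. This argument loses a factor of two, and for our problem it gives no more than the parameter count $4k$.

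Our contribution is to remove that loss, which shows that Sontag's count is asymptotically sharp for Gaussian signals. We construct sums of Gaussians which cancel at all the sensors, while nearly all of their parameters still act independently on the readings.

\subsection{Problem statement}
Let $d\ge2$. In the \emph{isotropic model}, a source has the profile
\[
g_p(x)=e^{-|x-m|^2/C},\qquad x\in\R^d,\quad p=(m,C)\in\R^d\times\R_{>0}.
\]
In the \emph{anisotropic model}, which we consider for $d=2$ only, the profile is $g_p(x)=e^{-(x-m)^T\Gamma(x-m)}$, where $p=(m,\Gamma)$ and $\Gamma$ is symmetric positive definite. In both models $p$ ranges over a compact box $\Theta$ with nonempty interior, and the fields to be identified form the set
\[
\F_k=\Big\{\sum_{j=1}^k c_j\,g_{p_j}\ :\ c_j\ge0,\ p_j\in\Theta\Big\}.
\]
We denote by $r$ the number of parameters of one source, amplitude included. Thus $r=d+2$ in the isotropic model and $r=6$ in the anisotropic one. The model of \cite{FMP} is the isotropic one with $d=2$ and $r=4$.

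A \emph{network} is a set $X\subset\R^d$ of $N\ge1$ points. ``Almost every network'' refers to Lebesgue measure on $(\R^d)^N$. Fix a closed ball $B\subset\R^d$ of positive radius. We consider two requirements.
\begin{enumerate}
\item The network \emph{identifies $k$ sources} if any $F,G\in\F_k$ that agree on $X$ are equal.
\item The network is \emph{stable for $k$ sources} if there is $L<\infty$ such that
\begin{equation}\label{eq:stable}
\max_B|F-G|\le L\max_X|F-G|\qquad\text{for all }F,G\in\F_k .
\end{equation}
\end{enumerate}
Distinct Gaussians are linearly independent, so identifying a field is the same as identifying its sources. Stability implies identification, by analyticity. The constant $L$ may depend on $k$, $X$, $\Theta$ and $B$ in any way. Both requirements allow all readings to be pooled, so our lower bounds hold for every communication graph and every fusion algorithm.

\subsection{Statement of contributions and outline}
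Our main result is Theorem~\ref{thm:main}. In the models above, almost every network with $N\ge2rk$ is stable. If instead $N\le 2rk-c\,k^{1-1/d}$, where $c$ depends only on $d$, then no network is stable and almost every network fails to identify $k$ sources.

In Section~\ref{sec:network} we attach to a network a set of monomials, whose largest degree controls our error terms. In Section~\ref{sec:cancel} we build sums of exponentials whose Taylor coefficients vanish on this set in a nondegenerate way. In Section~\ref{sec:estimation} we return to the sensors. There we prove that $(1+o(1))N/r$ Gaussians with real coefficients interpolate arbitrary data on almost every network, and we deduce the main theorem. Section~\ref{sec:outro} lists what remains open.

\section{Network design: interpolation order}\label{sec:network}
The \emph{interpolation order} $n(X)$ is the least $n$ such that every function on $X$ is the restriction of a polynomial of degree less than $n$. It is small unless the network is concentrated on an algebraic set of low degree.

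\begin{proposition}[Interpolation order]\label{prop:order}\leavevmode
\begin{enumerate}
\item For almost every network, $n(X)\le(d!\,N)^{1/d}+1$.
\item If $X$ consists of the nodes of a regular hexagonal tessellation that lie in a disc, then $n(X)=O(\sqrt N)$.
\item Let $d=2$ and $e\ge1$, and let $\nu_e$ be the largest number of sensors on an algebraic curve of degree at most $e$. Then $n(X)\le \nu_e+\frac{2N}{e+3}+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. If $n=\lceil(d!\,N)^{1/d}\rceil$, there are at least $n^d/d!\ge N$ monomials of degree less than $n$. The Vandermonde determinant of $N$ of them is a nonzero polynomial in the positions of the sensors.

2. Let $\ell$ be the edge length and $R$ the radius. In suitable coordinates the nodes lie in $\frac{\sqrt3\ell}{2}\Z\times\frac{\ell}{2}\Z$, so each coordinate takes at most $4R/\ell+1$ values on $X$. Tensor-product interpolation gives $n(X)\le 8R/\ell+1$, while $N$ is of order $(R/\ell)^2$ when $R\ge2\ell$.

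3. Fix $x_0\in X$ and set $M=(e+1)(e+2)/2$. The evaluations at any set of more than $\nu_e$ sensors span the dual of the space of polynomials of degree at most $e$. If this set omits $x_0$, then $M-1$ of them complete the evaluation at $x_0$ to a basis. Hence some polynomial of degree at most $e$ vanishes at these $M-1$ sensors and not at $x_0$. Starting from $X\setminus\{x_0\}$, remove sensors in this way until at most $\nu_e$ are left, and cover those by lines that miss $x_0$. The product of all these polynomials vanishes on $X\setminus\{x_0\}$ and not at $x_0$. Its degree is at most $eN/(M-1)+\nu_e=2N/(e+3)+\nu_e$.
\end{proof}

Given $n\ge1$, define the integers
\begin{equation}\label{eq:weights}
\omega_l=(n+1)^{d+1}+(n+1)^l\quad(1\le l\le d),\qquad \kappa=n(n+1)^{d+1},
\end{equation}
and call $\omega\cdot\alpha$ the \emph{weight} of the monomial $x^\alpha$. By expansion in base $n+1$, the monomials of degree less than $n$ have distinct weights, and
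\begin{equation}\label{eq:gap}
\omega\cdot\alpha<\kappa<\omega\cdot\gamma\qquad\text{whenever }|\alpha|<n\le|\gamma|.
\end{equation}
A \emph{staircase of order $n$} is a nonempty set $A\subset\{\alpha\in\N^d:|\alpha|<n\}$ that contains, together with $\alpha$, every $\alpha'\in\N^d$ with $\alpha'\le\alpha$ coordinatewise.

\begin{lemma}\label{lem:stair}
Let $n=n(X)$. There is a staircase $A$ of order $n$ whose monomials form a basis of the functions on $X$, so that $|A|=N$, with the following properties. If $x^\gamma=\sum_{\alpha\in A}\lambda_{\gamma\alpha}x^\alpha$ on $X$, then $\lambda_{\gamma\alpha}\neq0$ only when $\gamma=\alpha$ or $\omega\cdot\gamma>\omega\cdot\alpha$. Moreover $|\lambda_{\gamma\alpha}|\le \rho^{1+|\gamma|}$ for some $\rho$ depending on $X$.
\end{lemma}
\begin{proof}
Let $A$ consist of the $\alpha$ such that $x^\alpha$ is not equal on $X$ to a combination of monomials of smaller weight. By \eqref{eq:gap} and the definition of $n$, these $\alpha$ have degree less than $n$. They therefore have distinct weights, and their monomials are independent on $X$. By induction on the weight, each other monomial is a combination on $X$ of monomials from $A$ of smaller weight. Multiplying such a relation by a monomial shows that the complement of $A$ is closed upwards. Finally, $\lambda_{\gamma\alpha}$ is a fixed linear functional, depending on $\alpha$, applied to the restriction of $x^\gamma$ to $X$. This gives the bound.
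\end{proof}

\section{Cancellation by quadrature}\label{sec:cancel}
A \emph{regular zero} of a smooth map is a zero at which the differential is onto. We repeatedly use the following case of the implicit function theorem.
\begin{itemize}
\item[(P)] If $\Psi_\tau(\theta)$ is analytic in $(\tau,\theta)$ near $(0,\theta_0)$, and $\theta_0$ is a regular zero of $\Psi_0$, then for small $\tau$ the map $\Psi_\tau$ has a regular zero $\theta_\tau$, with $\theta_\tau\to\theta_0$ as $\tau\to0$.
\end{itemize}
Write $x=(u,y)$ with $u\in\R^{d-1}$ and $y\in\R$. In the isotropic and in the anisotropic model respectively, an \emph{atom} is a function
\begin{equation}\label{eq:atoms}
c\,e^{a\cdot u+by+wy^2}\qquad\text{or}\qquad c\,e^{au+a'u^2+a''uy+by+wy^2}.
\end{equation}
An atom has $r$ real parameters, and its sign is that of $c$. The first kind of atom is not itself isotropic: it will appear in Section~\ref{sec:estimation} as a scaling limit of isotropic ones. We write $f_\theta$ for a sum of atoms, where $\theta$ lists all their parameters, and $J_Af$ for the vector of Taylor coefficients of $f$ at the origin with indices in $A$. The aim of this section is a regular zero of $\theta\mapsto J_Af_\theta$ with about $|A|/r$ atoms, which is the least number compatible with surjectivity.

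\subsection{One block}
Let $b_1,\dots,b_q$ and $\pi_1,\dots,\pi_q>0$ be the nodes and coefficients of Gauss quadrature for the standard normal law. The rule is exact up to degree $2q-1$, so that
\begin{equation}\label{eq:gauss}
\sum_s\pi_se^{b_sy}=e^{y^2/2}+O(y^{2q}),\qquad \sum_s\pi_sb_se^{b_sy}=ye^{y^2/2}+O(y^{2q-1}).
\end{equation}
We work with vector-valued power series $f=(f_i)$ in $y$, modulo $y^{2q-1}$. Every linear functional on this space has the form $f\mapsto\sum_iP_i(\partial_y)f_i(0)$, for a unique vector $P=(P_i)$ of polynomials of degree at most $2q-2$. Its value on $v\,y^je^{by}$ is $P^{(j)}(b)\cdot v$.

\begin{lemma}[Tilted quadrature]\label{lem:block}
Let $v_0,v_1$ be vectors and let $v(b)=v_0+bv_1$.
\begin{enumerate}
\item The sum of $q+2$ terms
\begin{equation}\label{eq:block}
\sum_{s=1}^q\pi_s\,v(b_s)\,e^{b_sy}+\Big(\frac{v_1}{\delta}-v_0\Big)e^{y^2/2}-\frac{v_1}{\delta}\,e^{\delta y+y^2/2}
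\end{equation}
extends analytically to $\delta=0$, where it vanishes modulo $y^{2q-1}$.
\item Suppose that the functional $P$ annihilates the first derivatives of $v\,e^{by+wy^2}$ with respect to $(v,b,w)$ at the $q$ points $(\pi_sv(b_s),b_s,0)$. Then $P(b_s)=0$ for every $s$, and the polynomials $P\cdot v_0$ and $P\cdot v_1$ vanish identically.
\end{enumerate}
\end{lemma}
\begin{proof}
The last two terms of \eqref{eq:block} add up to $-\big(v_0+v_1(e^{\delta y}-1)/\delta\big)e^{y^2/2}$. At $\delta=0$ this equals $-(v_0+yv_1)e^{y^2/2}$, and the first claim follows from \eqref{eq:gauss}.

The hypothesis of the second claim says that
\[
P=0,\qquad P'\cdot v=0,\qquad P''\cdot v=0\qquad\text{at each node }b_s.
\]
The polynomial $R(b)=P(b)\cdot v(b)$ has degree at most $2q-1$, and
\[
R'=P'\cdot v+P\cdot v_1,\qquad R''=P''\cdot v+2P'\cdot v_1 .
\]
Thus $R$ has $q$ double zeros, and $R\equiv0$. The formula for $R''$ then gives $P'(b_s)\cdot v_1=0$. So $P\cdot v_1$ also has $q$ double zeros, and vanishes identically. Finally $P\cdot v_0=R-b\,P\cdot v_1\equiv0$.
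\end{proof}

\subsection{Assembling the blocks}
Define the error term
\[
E(n)=(d-1)\,n^{d-2}\big((r+5)n+6r-6\big).
\]
It equals $9n+18$ in the planar isotropic model and $11n+30$ in the anisotropic one.

\begin{proposition}[Regular cancellation]\label{prop:zero}
For every staircase $A$ of order $n$ there is an integer $k_0$ with $2rk_0\le|A|+E(n)$ such that the map $\theta\mapsto J_Af_\theta$, on sums of $2k_0$ atoms, has a regular zero with $k_0$ positive and $k_0$ negative atoms.
\end{proposition}
\begin{proof}
We treat here the planar isotropic model. The other models follow the same three steps, and are postponed to the Appendix. We call $\partial_u^if(0,y)$ the $i$-th \emph{column} of $f$. For an atom it equals $ca^ie^{by+wy^2}$.

\emph{Step 1: counting.} Let $D_i$ be the number of $j$ with $(i,j)\in A$. Then $n\ge D_0\ge D_1\ge\cdots$, and $D_n=0$. Form the groups of columns $\{4t,\dots,4t+3\}$ for which $D_{4t}>0$. There are at most $(n+3)/4$ of them. Give group $t$ the number $q_t=\lfloor D_{4t}/2\rfloor+1$, so that $2q_t-1\ge D_{4t}$, and let
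\[
A'=\bigcup_t\,\{4t,\dots,4t+3\}\times\{0,\dots,2q_t-2\}\supset A .
\]
A regular zero for $A'$ is also one for $A$. Put $k_0=\sum_t(q_t+2)$. Since $4D_{4t}\le D_{4t-3}+\dots+D_{4t}$ for $t\ge1$, we have $4\sum_tD_{4t}\le|A|+3n$. Therefore
\[
8k_0\le\sum_t(4D_{4t}+24)\le|A|+3n+6(n+3)=|A|+E(n).
\]

\emph{Step 2: one block.} Split each group into two \emph{blocks} $S=\{i,i+1\}$, and write $q=q_t$. An atom contributes $v\,e^{by+wy^2}$ to the columns in $S$, where $v=(ca^i,ca^{i+1})$. The map $(c,a)\mapsto v$ is a diffeomorphism of the open positive quadrant. Choose $v_0=(1,1)$ and $v_1=\eta\,(2,1)$, with $\eta>0$ so small that all the vectors $v(b_s)$ are positive. For small $\delta>0$, the terms of \eqref{eq:block} are then the contributions of $q+1$ positive atoms and one negative atom.

Regard the parameters of the first $q$ atoms as variables. At $\delta=0$ the sum vanishes modulo $y^{2q-1}$. Its differential is onto by the second part of Lemma~\ref{lem:block}, because $v_0$ and $v_1$ span $\R^2$. Applying (P) and fixing a small $\delta>0$, we obtain $q+2$ atoms that form a regular zero for the two columns of $S$, modulo $y^{2q-1}$. In the second block of each group we reverse all signs. The group then has $q_t+2$ atoms of each sign.

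\emph{Step 3: decoupling.} The atoms of a block also affect the other columns. To suppress this effect take $\tau>0$, and in every atom of the block $\{i,i+1\}$ replace $(c,a)$ by $(\tau^{i(i+1)}c,\ \tau^{-2i-1}a)$. Then multiply the equations of column $i'$ by $\tau^{(i')^2}$. Both operations are invertible and preserve signs. Together they multiply the contribution of the block to column $i'$ by
\[
\tau^{(i'-i)(i'-i-1)} .
\]
The exponent is zero for $i'\in\{i,i+1\}$ and is a positive integer otherwise. The rescaled system on $A'$ is thus polynomial in $\tau$, and at $\tau=0$ it is the direct sum of the systems of Step~2. By (P) it has a regular zero for some $\tau>0$, with the same signs. Undoing the rescaling completes the proof.
\end{proof}

\begin{remark}[Origin of the tools]
Imitating one wide Gaussian by narrow ones through Gauss quadrature is classical; see \cite{WY} for its use with Gaussian mixtures, and \cite{NN} for cancellation in infinite mixtures. The rescaling in Step~3 is that of Viro's patchworking \cite{Sturmfels} and of the tropical method for secant varieties \cite{Draisma}. The new ingredient is the linear tilt $v(b)$ in Lemma~\ref{lem:block}. It preserves the cancellation, and it makes the derivative with respect to the width carry independent information. As a result, $q$ atoms with four parameters each control $4q-2$ coefficients.
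\end{remark}

\section{Estimation}\label{sec:estimation}
We now pass from Taylor coefficients to sensor readings by letting the sources cluster, in the spirit of the least interpolation of de Boor and Ron \cite{dBR}.

Let $A$ be a staircase of order $n$, let $\theta_0$ and $k_0$ be given by Proposition~\ref{prop:zero}, and let $\omega$ be as in \eqref{eq:weights}. In the isotropic model, define $f_{\theta,\tau}$ by replacing $wy^2$, in each atom of $f_\theta$, with
\[
w\Big(y^2+\sum_{l<d}\tau^{2(\omega_d-\omega_l)}u_l^2\Big).
\]
In the anisotropic model, put $f_{\theta,\tau}=f_\theta$. In both cases $f_{\theta,\tau}(x)=\sum_\gamma\varphi_\gamma(\theta,\tau)x^\gamma$ is entire in $(x,\theta,\tau)$, and $f_{\theta,0}=f_\theta$. Set
\[
h_{\theta,\tau}(x)=f_{\theta,\tau}(\tau^{\omega_1}x_1,\dots,\tau^{\omega_d}x_d)=\sum_\gamma\tau^{\omega\cdot\gamma}\varphi_\gamma(\theta,\tau)\,x^\gamma .
\]
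Each term of $h_{\theta,\tau}$ is $c$ times the exponential of a quadratic polynomial whose coefficients tend to zero with $\tau$. In the isotropic model, the quadratic part of this polynomial is $w\tau^{2\omega_d}|x|^2$. Fix $p_0$ in the interior of $\Theta$. The product of such an exponential with $g_{p_0}$ is a positive multiple of $g_p$, for some $p$ close to $p_0$. Hence, for $\theta$ near $\theta_0$ and small $\tau>0$,
\begin{equation}\label{eq:adm}
g_{p_0}\,h_{\theta,\tau}=F-G\qquad\text{with }F,G\in\F_{k_0}.
\end{equation}

\begin{proposition}[Interpolation]\label{prop:interp}
If $2rk\ge N+E(n(X))$, then every function on $X$ is the restriction of $F-G$ for some $F,G\in\F_k$.
\end{proposition}
\begin{proof}
Take $A$ from Lemma~\ref{lem:stair}, so that $k_0\le k$. On $X$ we have $h_{\theta,\tau}=\sum_{\alpha\in A}\tau^{\omega\cdot\alpha}\Psi_\tau(\theta)_\alpha\,x^\alpha$, where
\[
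\Psi_\tau(\theta)_\alpha=\varphi_\alpha(\theta,\tau)+\sum_{\gamma:\ \omega\cdot\gamma>\omega\cdot\alpha}\tau^{\omega\cdot(\gamma-\alpha)}\lambda_{\gamma\alpha}\,\varphi_\gamma(\theta,\tau).
\]
By Cauchy's estimates and the bound on $\lambda_{\gamma\alpha}$, the series converges uniformly for complex $(\tau,\theta)$ near $(0,\theta_0)$. So $\Psi$ is analytic, and $\Psi_0(\theta)=J_Af_\theta$. By (P), for small $\tau>0$ the map $\theta\mapsto h_{\theta,\tau}|_X$ has a regular zero near $\theta_0$. The restrictions to $X$ of the differences \eqref{eq:adm} therefore cover a neighborhood of $0$ in $\R^X$. Since $\F_k$ is a cone, every vector is reached.
\end{proof}

Proposition~\ref{prop:interp} uses $2k$ Gaussians with real coefficients. By Sard's theorem, fewer than $N/r$ of them cannot reach all data. The proposition is thus asymptotically optimal whenever $n(X)^{d-1}=o(N)$.

\begin{corollary}\label{cor:exact}
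If $X$ identifies $k$ sources, then $2rk\le N+E(n(X)+1)$.
\end{corollary}
\begin{proof}
Let $n=n(X)$. The polynomials of degree at most $n$ form a space of dimension larger than $N$, so a nonzero one vanishes on $X$. Let $x_0$ be a point where it does not vanish. Then $n(X\cup\{x_0\})\le n+1$. If $2rk\ge N+1+E(n+1)$, Proposition~\ref{prop:interp} gives $F,G\in\F_k$ with $F=G$ on $X$ and $F(x_0)-G(x_0)=1$.
\end{proof}

\subsection{Estimation errors}
Suppose that every reading is affected by an error of size at most $\varepsilon$. On a stable network, any field of $\F_k$ that fits the readings within $\varepsilon$ differs from the true field by at most $2L\varepsilon$ on $B$. On an unstable network no estimator has such a guarantee, with any constant: two fields that violate \eqref{eq:stable} can produce the same noisy readings. The next result does not depend on the geometry of the network.

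\begin{proposition}[Instability]\label{prop:unstable}
Let $M=\binom{n-1+d}{d}$. If $N<M$ and $2rk\ge M+E(n)$, then no network of $N$ sensors is stable for $k$ sources.
\end{proposition}
\begin{proof}
Let $A=\{\alpha:|\alpha|<n\}$, which has $M$ elements. Since $M>N$, some nonzero polynomial $H=\sum_{\alpha\in A}H_\alpha x^\alpha$ vanishes on $X$. By \eqref{eq:gap}, we can apply (P) to the map with components
\[
\varphi_\alpha(\theta,\tau)-\tau^{\kappa-\omega\cdot\alpha}H_\alpha,\qquad\alpha\in A .
\]
At the resulting zeros $\theta_\tau$ we have
\[
\tau^{-\kappa}h_{\theta_\tau,\tau}(x)=H(x)+\sum_{|\gamma|\ge n}\tau^{\omega\cdot\gamma-\kappa}\varphi_\gamma(\theta_\tau,\tau)\,x^\gamma .
\]
By \eqref{eq:gap} and Cauchy's estimates, the last sum is $O(\tau)$ uniformly on compact sets. In view of \eqref{eq:adm}, the function $g_{p_0}H$ is a locally uniform limit of differences of fields in $\F_k$. It vanishes on $X$ and not identically on $B$, so \eqref{eq:stable} fails for every $L$.
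\end{proof}

\begin{remark}[Other measurements]
The proof applies unchanged to any $N$ linear measurements that are continuous for locally uniform convergence, such as averages over bounded regions or along bounded paths.
\end{remark}

In the other direction we use the dimension count of \cite{Sontag}. To obtain stability, we apply it also to the limits of normalized differences, which we describe through the ideal of Taylor coefficients (the Bautin ideal, see \cite{FY}).

\begin{proposition}[Stability]\label{prop:stable}
If $N\ge2rk$, then almost every network of $N$ sensors is stable for $k$ sources.
\end{proposition}
\begin{proof}
Every difference of two fields in $\F_k$ is a multiple of $h(x,\xi)=\sum_{j=1}^{2k}c_jg_{p_j}(x)$, where $\xi=(c,p)$ lies in $T=S^{2k-1}\times\Theta^{2k}$. The set $T$ is compact, of dimension $2rk-1$. It suffices to find, for each $\xi_0\in T$, a neighborhood $T_0$ of $\xi_0$ in $T$ on which, for almost every network, $\max_B|h|\le L\max_X|h|$ holds with some $L$.

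Write $h=\sum_\gamma\phi_\gamma(\xi)x^\gamma$. On a small complex neighborhood $U$ of $\xi_0$, the numbers $\sup_U|\phi_\gamma|$ decay faster than any geometric sequence in $|\gamma|$. The ring of holomorphic germs at $\xi_0$ is Noetherian, so the ideal of the $\phi_\gamma$ is generated by a finite subfamily $\phi=(\phi_\alpha)_{\alpha\in I}$. We use Cartan's theorem on division with bounds \cite[Section~II.D]{GR}: there are a neighborhood $U'\subset U$ of $\xi_0$ and a constant $K$ such that every bounded holomorphic $\psi$ on $U$ whose germ lies in this ideal equals $\sum_\alpha\chi_\alpha\phi_\alpha$ on $U'$, with $\chi_\alpha$ holomorphic and $\sup_{U'}|\chi_\alpha|\le K\sup_U|\psi|$.

Apply this to each $\phi_\gamma$ with $\gamma\notin I$, sum over $\gamma$, and take real parts. For real $\xi\in U'$ and all $x\in\R^d$ we obtain
\[
h(x,\xi)=\sum_{\alpha\in I}\phi_\alpha(\xi)\,h_\alpha(x,\xi),
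\]
where $h_\alpha$ is real analytic, and its Taylor series in $x$ is $x^\alpha$ plus monomials with indices outside $I$. Let $T_0\subset U'$ be the intersection of $T$ with a small closed ball around $\xi_0$, and let $\Sigma$ be the closure of
\[
\big\{\big(\xi,\phi(\xi)/|\phi(\xi)|\big)\ :\ \xi\in T_0,\ \phi(\xi)\ne0\big\}.
\]
For $\sigma=(\xi,z)\in\Sigma$, the function $h_\sigma=\sum_\alpha z_\alpha h_\alpha(\cdot,\xi)$ is analytic and nonzero, since the $z_\alpha$ are among its Taylor coefficients.

For globally subanalytic sets, closures and images do not increase dimension, and the dimension of a set is at most that of its projection plus the largest dimension of a fiber \cite{vdDM}. Hence $\dim\Sigma\le2rk-1$, and for every closed ball $B'$ the set
\[
\{(\sigma,x_1,\dots,x_N)\in\Sigma\times(B')^N:\ h_\sigma(x_1)=\dots=h_\sigma(x_N)=0\}
\]
has dimension at most $2rk-1+(d-1)N<dN$. Its projection to $(\R^d)^N$ has measure zero. Letting $B'$ exhaust $\R^d$, we see that for almost every network no $h_\sigma$ vanishes on $X$. Since $\Sigma$ is compact, the ratio $\max_B|h_\sigma|/\max_X|h_\sigma|$ is then bounded. For $\xi\in T_0$, the function $h(\cdot,\xi)$ is zero or a multiple of some $h_\sigma$, and the claim follows.
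\end{proof}

\subsection{Optimal number of sensors}
\begin{theorem}[Number of sensors]\label{thm:main}
Consider the isotropic model in dimension $d\ge2$, or the anisotropic model in the plane. There is a constant $c$, depending only on $d$, for which the following statements hold.
\begin{enumerate}
\item If $N\ge2rk$, almost every network of $N$ sensors is stable for $k$ sources, and hence identifies them.
\item If $N\le2rk-c\,k^{1-1/d}$, no network of $N$ sensors is stable for $k$ sources, and almost every network fails to identify them. In the planar isotropic model, these conclusions hold whenever
\[
N\le 8k-40\sqrt k-40 .
\]
\item In the planar isotropic model, every network that identifies $k$ sources satisfies
\[
8k\le N+9\,n(X)+27\le\Big(1+\frac{18}{e+3}\Big)N+9\nu_e+36\qquad\text{for all }e\ge1,
\]
where $\nu_e$ is the largest number of its sensors on an algebraic curve of degree at most $e$. If the network is the part of a hexagonal tessellation inside a disc, then $N\ge8k-O(\sqrt k)$.
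\end{enumerate}
\end{theorem}
\begin{proof}
The first statement is Proposition~\ref{prop:stable}. The third combines Corollary~\ref{cor:exact} with Proposition~\ref{prop:order}.

For the second, let $n$ be the least integer with $M=\binom{n-1+d}{d}>N$. Then $\binom{n-2+d}{d}\le N$, which gives $n\le(d!\,N)^{1/d}+1$ and $M\le N+n^{d-1}$. For almost every network, $n(X)$ obeys the same bound as $n$. As $N\le2rk$, both $M+E(n)$ and $N+E(n(X)+1)$ are at most $N+O(k^{1-1/d})$. For large $c$ they are less than $2rk$, and Proposition~\ref{prop:unstable} and Corollary~\ref{cor:exact} apply. In the planar isotropic model, $n$ and $n(X)$ are at most $4\sqrt k+1$. The two quantities are then at most $N+40\sqrt k+28$ and $N+36\sqrt k+36$, and both are less than $8k$.
\end{proof}

\begin{remark}[The line is an exception]
The hypothesis $d\ge2$ is needed for the conclusion on identification. On the line, a nontrivial combination of $K$ Gaussians with distinct widths has at most $2K-2$ zeros \cite{KMV}. The same holds for any nonzero combination: if it had more zeros, a small change of one coefficient in the appropriate direction would give more than $2K-2$ sign changes, and these would survive a small change of the widths. So any $4k-1$ sensors on the line identify $k$ sources, although $2rk=6k$.
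\end{remark}

\begin{remark}[Worst case and fixed field]
Theorem~\ref{thm:main} is about networks that must work for every field. For one field fixed in advance, $rk+1$ random sensors suffice almost surely \cite{APSS}.
\end{remark}

\section{Conclusion and open problems}\label{sec:outro}
We have shown that the smallest stable planar network for $k$ Gaussian sources of unknown amplitudes, centers and widths has between $8k-O(\sqrt k)$ and $8k$ sensors, and that the same threshold governs noiseless identification by almost every network. The leading term becomes $12k$ when each source has an unknown anisotropy, and $2(d+2)k$ for isotropic sources in $\R^d$ with $d\ge2$. In each case, no deployment achieves stability with asymptotically fewer sensors than a random one. Three questions remain.
\begin{enumerate}
\item We have not determined the noiseless threshold over all networks. By Theorem~\ref{thm:main}, a planar network that identifies $k$ isotropic sources with at most $(8-\epsilon)k$ sensors, for large $k$, must be unstable, and must have a fraction at least of order $\epsilon$ of its sensors on a curve of degree $O(1/\epsilon)$. We do not know whether such networks exist.
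\item The second-order term is unknown, and so are the exact values for small $k>1$. Our explicit bound exceeds the parameter count $4k$ only for $k\ge120$.
\item Proposition~\ref{prop:stable} provides neither a value for $L$ nor an algorithm. It would be useful to know how the best constant decreases as sensors are added beyond $8k$, and whether local estimation followed by consensus, as in \cite{FMP}, can attain it.
\end{enumerate}

\appendix
\section{Proof of Proposition~\ref{prop:zero} in the remaining models}
Columns are now the functions $\partial_u^{\ii}f(0,y)$ with $\ii\in\N^{d-1}$, and $D_{\ii}$ is the number of $j$ with $(\ii,j)\in A$. We write $\1$ for a vector of ones.

\paragraph{Step 1, for both models.}
Define the successor of $\ii$ as $\ii+e_l$, where $e_l$ is the $l$-th unit vector and $l\equiv|\ii|+1$ modulo $d-1$. This map is injective, so it splits $\N^{d-1}$ into infinite paths. Each path starts at a point with a zero coordinate. Along a path, the heights $D_{\ii}$ are at most $n$, they do not increase, and at most $n$ of them are positive. At most $(d-1)n^{d-2}$ paths carry a positive height.

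Cut each path into groups of $r$ consecutive points, and keep the groups whose first height $D$ is positive. Give such a group the number $q=\lfloor D/2\rfloor+1$. Let $A'\supset A$ consist of the $(\ii,j)$ with $\ii$ in a kept group and $j\le2q-2$, and put $k_0=\sum(q+2)$. A path of total height $N'$ has at most $(n+r-1)/r$ kept groups, and monotonicity gives $r\sum D\le N'+(r-1)n$. Its contribution to $2rk_0$ is therefore at most
\[
N'+(r-1)n+6(n+r-1)=N'+(r+5)n+6r-6 .
\]
Summing over the paths gives $2rk_0\le|A|+E(n)$.

\paragraph{Step 2, isotropic model.}
Number the $d+2$ columns of a group by $0,\dots,d+1$, in the order of the path. We use two overlapping blocks, $S=\{0,\dots,d-1\}$ and $S'=\{2,\dots,d+1\}$. In this step, each atom contributes only to the columns of its own block.

The $d-1$ steps of the path inside a block use each unit vector once. The ratios of consecutive entries of $v=(ca^{\ii})_{\ii\in S}$ are thus the coordinates of $a$, and $(c,a)\mapsto v$ is a diffeomorphism of $\R_{>0}^d$. The same holds for $S'$. In both blocks take $v_0=\1$ and $v_1=\eta(\1+z)$, with $\eta>0$ small. Here $z$ is the unit vector of column $0$ for $S$, and of column $d+1$ for $S'$. For $S$ use the sum \eqref{eq:block}. For $S'$ use that sum multiplied by $-e^{\beta y}$, where $\beta$ is chosen so that the $2q$ numbers $b_s$ and $b_s+\beta$ are distinct. For small $\delta>0$, these are the contributions of $q+2$ atoms of each sign. At $\delta=0$ their total vanishes modulo $y^{2q-1}$.

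Let $P=(P_0,\dots,P_{d+1})$ annihilate the derivatives with respect to the $2q$ quadrature atoms. Composing the functional $P$ with multiplication by $e^{\beta y}$ gives the functional $P(\cdot+\beta)$, so Lemma~\ref{lem:block} applies to both blocks. The shared components $P_2,\dots,P_{d-1}$ vanish at all the $b_s$ and all the $b_s+\beta$. Their degree is at most $2q-2$, so they are zero. The identities $P\cdot v_0\equiv P\cdot v_1\equiv0$ now give $P_0=P_1=0$ in the first block, and $P_d=P_{d+1}=0$ in the second. The differential is thus onto, and (P) provides a regular zero for the group at some $\delta>0$.

\paragraph{Step 2, anisotropic model.}
Column $i$ of an atom is $c\,H_i(a+a''y,a')\,e^{by+wy^2}$, where
\[
H_i(a,a')=\partial_u^i\,e^{au+a'u^2}\big|_{u=0}=a^i+i(i-1)a^{i-2}a'+O\big((a')^2\big).
\]
Split each group of six columns into two blocks $S$ of three consecutive columns. An atom with $a''=0$ contributes $\Phi\,e^{by+wy^2}$ to $S$, where $\Phi(c,a,a')=c\,(H_i(a,a'))_{i\in S}$. At $(1,1,0)$, the partial derivatives of $\Phi$ are the independent vectors
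\[
\1,\qquad z_1=(i)_{i\in S},\qquad z_2=(i(i-1))_{i\in S}.
\]
Hence every nonzero multiple of a vector close to $\1$ is a value of $\Phi$ at a point where $\Phi$ is a local diffeomorphism, $(a,a')$ is close to $(1,0)$, and $c$ has the sign of the multiple. Take $v_0=\1$ and $v_1=\eta(\1+\eta z_2)$. For small $\eta>0$, and then small $\delta>0$, the terms of \eqref{eq:block} are the contributions of $q+1$ positive atoms and one negative atom, all with $a''=0$.

Let $P$ annihilate the derivatives with respect to the $q$ quadrature atoms. By Lemma~\ref{lem:block}, $P(b)=p(b)\,\zeta$, where $\zeta\ne0$ is orthogonal to $\1$ and $z_2$, and $p$ is a scalar polynomial that vanishes at the nodes. The derivative of the $s$-th atom with respect to $a''$ contributes $\partial_a\Phi\;ye^{b_sy}$, so $p'(b_s)\,\zeta\cdot\partial_a\Phi=0$. For small $\eta$ the vector $\partial_a\Phi/c$ is close to $z_1$, and $\zeta\cdot z_1\ne0$. Thus $p$ has $q$ double zeros, and $P=0$. As before, (P) provides a regular zero for the block. We reverse all signs in the second block of each group.

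\paragraph{Step 3, for both models.}
We need a function $Q:\N^{d-1}\to\Z$ and, for each block $S$, an affine function $\Lambda_S(\ii)=\mu_0+\mu\cdot\ii$ with integer coefficients, such that $Q-\Lambda_S$ is zero on $S$ and positive elsewhere.

In the anisotropic model, let $Q(0)=Q(1)=0$, and let the second difference $Q(i+1)-2Q(i)+Q(i-1)$ be $0$ if $i\equiv1$ modulo $3$, and $1$ otherwise. Then $Q$ is convex, is affine on each block, and changes slope on leaving it. We let $\Lambda_S$ agree with $Q$ on $S$.

In the isotropic model, the blocks are simplices of the Freudenthal triangulation, and we use its standard lifting $Q=\sum_\chi\chi^2$, where $\chi$ runs over the linear forms $i_l$ and $i_l-i_{l'}$ with $l<l'$. On a block $S$, each $\chi$ takes exactly two values, which are consecutive integers $t_\chi$ and $t_\chi+1$. Define $\Lambda_S$ by
\[
Q-\Lambda_S=\sum_\chi(\chi-t_\chi)(\chi-t_\chi-1).
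\]
This sum is nonnegative at lattice points. It vanishes exactly when the displacement from the first point of $S$ has entries in $\{0,1\}$ which are nonincreasing in the order of the steps of $S$, that is, exactly on $S$.

In every atom of block $S$, multiply $c$ by $\tau^{-\mu_0}$ and substitute $\tau^{-\mu_l}u_l$ for $u_l$. For $\tau>0$ this is an invertible linear change of the parameters in \eqref{eq:atoms}, and it preserves signs. Then multiply the equations of column $\ii$ by $\tau^{Q(\ii)}$. The contribution of block $S$ to column $\ii$ is thereby multiplied by $\tau^{Q(\ii)-\Lambda_S(\ii)}$. The system on $A'$ becomes polynomial in $\tau$, and at $\tau=0$ it is the direct sum of the systems of Step~2. By (P) it has a regular zero for some $\tau>0$, with $k_0$ atoms of each sign. Undoing the rescaling and restricting to $A$ completes the proof. \qed

\end{document}
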